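# Tight Cost Bounds for Sequential Frontal Slice Approaches to Tensor Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frontal slice descent, introduced by Luo and Ma, solves a t-product system $\mathcal A*\mathcal X=\mathcal B$ while holding $s$ of the $n$ frontal slices of $\mathcal A$. Its cost per cycle grows like $n^2/s$. We determine how far this cost can be reduced by deterministic straight-line programs that sweep the slices in a fixed order, retain $s$ slices' worth of coefficient data, and store any number of iterates. We prove a lower bound in terms of rectangular matrix multiplication and give an algorithm with the same exponent. The bound applies to a t-product and, for square systems, to any step that contracts the error from every initial guess and to a cycle of any convergent stationary linear iteration. For fixed slice size and fixed $s\ge2$, the optimal cost is $\Theta(n^{3/2})$. For $N\times N\times N$ tensors, one right-hand side and fixed $s\ge 2$, the cost $N^{3+o(1)}$ achieved with row slices is attainable if and only if the matrix multiplication exponent equals 2. For the natural slice order, a topological argument also gives lower bounds for linear solvers that reach only constant accuracy.

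## 1 Introduction

Iterative solvers for large tensor problems usually work with one piece of the coefficient tensor at a time. We study the price of one way of choosing the pieces for the system

$$\mathcal A*\mathcal X=\mathcal B, \tag{1}$$

where $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$, $\mathcal X\in\mathbb R^{n_2\times n_3\times n}$, $\mathcal B\in\mathbb R^{n_1\times n_3\times n}$, and $*$ is the t-product [12].

A row slice of $\mathcal A$ contains complete tubes, so row methods can apply the fast Fourier transform (FFT) along the third mode. A frontal slice contains only one entry of each tube. Luo and Ma [14] proposed frontal slice descent (FSD) for the situation in which only $s$ frontal slices are available at once. By their count [14, Section 3.3], an iteration costs $O(n_1n_2n_3n)$, so a cycle through the tensor costs $O(n_1n_2n_3n^2/s)$. This exceeds the cost of a full gradient step by a factor $n/s$.

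We ask how much of this factor is forced by the way the data are read. We consider deterministic straight-line programs that make $p$ sweeps over a read-only tensor in a fixed circular order. They retain at most $sn_1n_2$ numbers of coefficient data, and their storage for iterates and residuals is unlimited. Put $m=\lceil n/(ps)\rceil$. The contributions are as follows.

1. **A general lower bound.** A t-product needs $\Omega(n\tilde R(n_1,n_2,mn_3))$ multiplications and divisions, where $\tilde R$ is the asymptotic rank of matrix multiplication. For square systems, the same holds for a step that contracts the error from every initial guess, and for one cycle of a convergent stationary linear iteration (Theorem 2). In particular, the dependence $n^2/s$ of FSD cannot be improved in one sweep.

2. **A lower bound for approximate solvers.** Let $n_1=n_2=d$, with the slices in their natural order. A linear solver that reaches relative error $1/25$ whenever $\|\mathcal A-\mathcal I\|_{op}\le1/2$ needs $\Omega(nmdn_3)$ such operations. It needs $\Omega(nmd^2n_3)$ if, like FSD, each of its multipliers depends on a single tube of $\mathcal A$ (Theorem 4).

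3. **A matching algorithm.** Extra sweeps can replace memory (Proposition 1). Charging for both arithmetic and reading, the optimal cost of the tasks in item 1, for fixed $s\ge2$, is $\Theta(n^{3/2})$ when the slices have fixed size. It is $N^{3+\theta+o(1)}$ when $n=d=N$ and $n_3=1$. Here $\theta<0.147$, and $\theta=0$ exactly when the matrix multiplication exponent $\omega$ equals 2 (Corollaries 5 and 6).

**Organization.** Section 2 collects background and earlier work. Section 3 defines the model and presents the algorithm. Section 4 states the lower bounds, and Section 5 works out two regimes. Section 6 lists what remains open. The lower bounds are proved in the appendices.

## 2 Background

**Notation.** The frontal slices of $\mathcal A$ are $A_0,\dots,A_{n-1}$, indexed modulo $n$, and its tubes are the vectors $\mathcal A_{ij:}$. A tensor is *supported on* $I\subseteq\mathbb Z_n$ if its other frontal slices vanish. We write $\mathcal I$ for the identity tensor, $E_{ij}$ for a matrix unit, and $\mathcal X_*$ for the solution of (1).

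### 2.1 The t-product and Bilinear Complexity

**Definition 1** (t-product, [12]). Identify $\mathcal A$ with $\mathcal A(z)=\sum_kA_kz^k$. Then

$$(\mathcal A*\mathcal X)(z)=\mathcal A(z)\mathcal X(z)\bmod (z^n-1),\qquad \mathcal A^T(z)=\mathcal A(z^{-1})^T .$$

The singular values of $\mathcal A$ are those of its block circulant matrix. Equivalently, they are the singular values of the $n$ matrices $\mathcal A(\zeta)$ with $\zeta^n=1$. The largest is $\|\mathcal A\|_{op}$, and their squares sum to $n\|\mathcal A\|_F^2$.

**Definition 2** (Ranks, [8]). The rank $R(T)$ of a complex bilinear map $T(x,y)$ is the least number of products $f(x)g(y)$ of linear forms whose span contains all coordinates of $T$. The border rank $\underline R(T)$ is the least $r$ such that $T$ is a limit of maps of rank at most $r$. Let $\langle a,b,c\rangle$ denote multiplication of an $a\times b$ matrix by a $b\times c$ matrix. Its asymptotic rank is

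$$\tilde R(a,b,c)=\lim_{k\to\infty}R(\langle a^k,b^k,c^k\rangle)^{1/k}.$$

We use the following standard facts [8]. The condition $\underline R\le r$ is Zariski closed. Border rank does not increase when linear maps are applied to the arguments or the output. The function $\tilde R$ is nondecreasing in each argument, and

$$\tilde R(a,b,c)\ge\max(ab,bc,ca),\qquad \tilde R(aa',bb',cc')\le a'b'c'\,\tilde R(a,b,c). \tag{2}$$

Schönhage's inequality [18], in its rectangular form [5, Theorem 3.2], gives

$$\underline R\Big(\bigoplus_{i=1}^{t}\langle a,b,c\rangle\Big)\ge t\,\tilde R(a,b,c). \tag{3}$$

The rectangular exponents satisfy $\tilde R(N^x,N^y,N^z)=N^{\omega(x,y,z)}$. Bilinear algorithms compute such a product in $N^{\omega(x,y,z)+o(1)}$ operations. We write $\omega=\omega(1,1,1)$.

For numerical values only, we use two recent bounds: $\omega\le9/4$ [16], and

$$\omega(1,1,k)\le 1+k+\frac1{4k}\qquad(1/2\le k\le1) \tag{4}$$

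from [6, Theorem 1.2]; see also [25].

### 2.2 Related Works

Row and column methods for (1) include tensor Kaczmarz [15], sketch-and-project [23], block Gauss–Seidel [9] and accelerated variants [26]. These works and [14] analyze particular algorithms. We know of no earlier lower bound on arithmetic under frontal slice access.

The closest lower bounds are the time–space tradeoffs for the FFT and for convolution of Savage and Swamy [17], Tompa [24] and Abrahamson [2]. They allow random access and show that time multiplied by space is $\Omega(n^2)$. They charge for all memory, so they become trivial once one vector of length $n$ can be stored. An iterative solver always has that much memory. Our bounds assume sequential access, but they hold with unlimited storage for iterates and identify the dependence on the slice dimensions.

The proofs draw on several known techniques. Measuring transmitted information by differentials goes back to Abelson [1], and extracting a bilinear algorithm from a general program to Strassen [21]. Landsberg and Michałek [13] used Borel-fixed subspaces to bound border rank. Lemma 9 combines Strassen's quadratic degeneration [22] with linear hashing in the style of Coppersmith and Winograd [10]. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli [11].

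Algorithm 1 is assembled from sectioned convolution [3, 20] and the evaluation of part of a Fourier transform by folding [19]. These components are classical. Our contribution is to prove that their combination is optimal.

## 3 The Folded Sweep Algorithm

### 3.1 Programs Using Frontal Slices

**Definition 3** (Slice program). A slice program is a fixed sequence of real operations $+,-,\times,/$, erasures of registers, and *loads*. It begins with a load and may use arbitrary real constants. Its inputs are $\mathcal A$ and a vector $Z$, which lists the other data, such as $\mathcal B$ or the current iterates. The entries of $Z$ are always available. Of $\mathcal A$, only the slice loaded most recently is available.

- A *coefficient register* is a register whose content, at $Z=0$, is a nonconstant function of $\mathcal A$. The program has *buffer size* $s\ge1$ if at most $sn_1n_2$ coefficient registers are retained across any load.
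- The program is *sequential with $p$ sweeps* if the slices are arranged on a circle, each load after the first moves to a neighbouring slice, and there are at most $pn$ loads. The arrangement $0,1,\dots,n-1$ is called *natural*.
- A multiplication or division is *nonscalar* unless it is by one of the constants. We write $r$ for the number of nonscalar operations.
- The *cost* is the number of arithmetic operations plus $n_1n_2$ for each load.

We require that no division by zero occurs at $(\mathcal A,0)$ for the tensors $\mathcal A$ under consideration.

Iterates and residuals vanish at $Z=0$, so they are not charged to the buffer. Scratch space used between two loads is also free.

**Definition 4** (Linear and conventional programs). A program is *linear* if its values are of two kinds. Values of the first kind are computed from $\mathcal A$ and constants. Values of the second kind are obtained from entries of $Z$ by addition, subtraction, and multiplication or division by values of the first kind. The outputs are of the second kind. A linear program is *conventional* if each value of the first kind depends on at most one tube of $\mathcal A$.

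FFTs along tubes and classical matrix multiplication are conventional. Strassen's algorithm is linear but not conventional.

To place FSD in this model, let $\tilde{\mathcal A}_i$ be the $i$-th block of $s$ slices, padded with zeros. Let $\mathcal Y_i$ be the iterate at the previous visit to that block. In the form analyzed in [14], an iteration with learning rate $\alpha$ is

$$\mathcal R\leftarrow\mathcal R-\tilde{\mathcal A}_i*(\mathcal X-\mathcal Y_i),\qquad \mathcal Y_i\leftarrow\mathcal X,\qquad \mathcal X\leftarrow\mathcal X+\alpha\tilde{\mathcal A}_i^T*\mathcal R .$$

Thus $p$ cycles of block FSD, with any prescribed learning rates, form a conventional program with $p$ sweeps and buffer size $s$.

### 3.2 Trading Sweeps for Memory

Block FSD fills its buffer with $s$ slices. We instead fill it with $s$ Fourier components of a section of about $ps/2$ slices, and use different components in each sweep.

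Assume $K=ps\le n$. Put $L=\lceil K/2\rceil$, $m'=\lceil n/L\rceil$ and $\zeta=e^{2\pi\mathrm i/K}$. Split both factors into sections of degree less than $L$:

$$\mathcal A(z)=\sum_{u<m'}z^{uL}A^{(u)}(z),\qquad \mathcal X(z)=\sum_{v<m'}z^{vL}X^{(v)}(z).$$

Their product is $\sum_wz^{wL}Y^{(w)}(z)$, where $Y^{(w)}=\sum_{u+v=w}A^{(u)}X^{(v)}$. Since $\deg Y^{(w)}\le2L-2<K$, its values at the powers of $\zeta$ determine it.

Write $A^{(u)}_k$ for the coefficients of $A^{(u)}$. For $0\le j<p$ and $0\le l<s$,

$$A^{(u)}(\zeta^{j+pl})=\sum_{h=0}^{s-1}\zeta^{plh}C_h,\qquad C_h=\sum_{k\equiv h\ (\mathrm{mod}\ s)}\zeta^{jk}A^{(u)}_k. \tag{5}$$

Each slice contributes to just one of the matrices $C_h$.

> **Algorithm 1** (Folded sweeps for $\mathcal A*\mathcal X$).
>
> **Input:** $\mathcal X$ and integers $p,s\ge 1$ with $ps\le n$.
>
> 1. Evaluate each $X^{(v)}$ at all powers $\xi$ of $\zeta$. Set accumulators for the values $Y^{(w)}(\xi)$ to zero.
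> 2. For each sweep $j=0,\dots,p-1$ and each section $u=0,\dots,m'-1$:
>    - Load the slices of the section in order and accumulate $C_0,\dots,C_{s-1}$.
>    - Use FFTs of length $s$ to obtain $A^{(u)}(\xi)$ at the points $\xi=\zeta^{j+pl}$, $0\le l<s$.
>    - For each such $\xi$, compute $A^{(u)}(\xi)\,[X^{(0)}(\xi)\ \cdots\ X^{(m'-1)}(\xi)]$ and add block $v$ to the accumulator for $Y^{(u+v)}(\xi)$.
>    - Erase the coefficient registers.
> 3. Interpolate the $Y^{(w)}$ and return $\sum_wz^{wL}Y^{(w)}(z)\bmod(z^n-1)$.

### 3.3 Computational Considerations

Let $\operatorname{MM}(a,b,c)$ be the operation count of the bilinear algorithm used for $\langle a,b,c\rangle$.

**Proposition 1.** *Let $ps\le n$ and $m=\lceil n/(ps)\rceil$. Algorithm 1 is a linear program with $p$ sweeps in the natural arrangement and buffer size $2s$. Its cost is*

$$O\big(pn\,n_1n_2+n\operatorname{MM}(n_1,n_2,mn_3)+(n_1n_2+n_1n_3+n_2n_3)\,n\log 2n\big).$$

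*It retains $O(sn_1n_2+n(n_1+n_2)n_3)$ numbers in total across any load. With classical matrix multiplication it is conventional.*

*Proof.* Correctness follows from (5) and interpolation. The only retained coefficient registers hold the real and imaginary parts of the $C_h$. Loading and folding cost $O(pn\,n_1n_2)$.

There are $Km'\le2n+K\le3n$ matrix products. Each has $m'n_3\le2mn_3$ columns, which gives the second term. An FFT of any length $k$ costs $O(k\log2k)$, so $Km'\le3n$ also gives the third term and the storage bound. Folding and FFTs act on each tube separately. ∎

Transposing the slices and reversing the tubes of the input and output gives multiplication by $\mathcal A^T$ in the same way. Two calls therefore reproduce a full gradient step exactly, without the $n/s$ past iterates that FSD stores.

## 4 Lower Bound Analysis

A solver need not form a t-product explicitly, and FSD does not. We therefore treat three tasks. Let $U$ be any nonempty open set of tensors. Each property below is required only for $\mathcal A\in U$ and $Z$ near $0$. In the last two tasks, $n_1=n_2$ and the tensors in $U$ are invertible.

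- **(P) Product.** The input is $Z=\mathcal X$ and the output is $\mathcal A*\mathcal X$.
- **(C) Contraction.** The input is $Z=(\mathcal B,\mathcal X)$. The output $\mathcal X'$ satisfies $\|\mathcal X'-\mathcal X_*\|_F\le\gamma\|\mathcal X-\mathcal X_*\|_F$ for some fixed $\gamma<1$.
- **(S) Stationary cycle.** The output is $M(\mathcal A)Z$, where $M(\mathcal A)$ is a square matrix of any size whose powers converge. For some fixed linear maps $C$ and $E$, we have $\lim_{t\to\infty}CM(\mathcal A)^tE\mathcal B=\mathcal X_*$ for all $\mathcal B$.

No rate is prescribed in (C) or (S). One cycle of FSD performs (S) near $\mathcal I$ when $0<\alpha<2$. Indeed, it conserves $\mathcal R+\sum_i\tilde{\mathcal A}_i*\mathcal Y_i$, which plays the role of $\mathcal B$. At $\mathcal A=\mathcal I$, its action on the errors of $\mathcal X$ and the $\mathcal Y_i$ has spectral radius $|1-\alpha|$.

**Theorem 2** (General programs). *Suppose that a sequential program with $p$ sweeps and buffer size $s$, in any arrangement, performs (P), (C) or (S). Then*

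$$r\ge2^{-22}\,n\,\tilde R(n_1,n_2,mn_3),\qquad m=\lceil n/(ps)\rceil .$$

*Proof.* See Appendix B. ∎

The bound has the same exponent as the term $n\operatorname{MM}(n_1,n_2,mn_3)$ in Proposition 1. In effect, sequential access multiplies the number of right-hand sides by $m$. Taking $p=1$ and using (2) gives

$$r=\Omega\big(\max(n_1,n_2)\,n_3\,n^2/s\big),$$

so no change to the update rule of FSD removes the factor $n^2/s$ from a single sweep.

Luo and Ma also raise the question of optimal blocking. For methods that discard each block before reading the next, neither the partition nor the order of visits removes this factor.

**Corollary 3** (Block methods). *Partition the slices arbitrarily into blocks of at most $s$ slices. Consider a slice program, with any order and number of loads, that retains no coefficient register when it passes from one block to another. If it performs (P), (C) or (S), then*

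$$r\ge2^{-15}\,n\,\tilde R(n_1,n_2,\lceil n/s\rceil n_3).$$

*Proof.* See Appendix B. ∎

Algorithm 1 avoids this bound because its buffer holds linear combinations of more than $s$ slices.

Theorem 2 uses an exact identity: in (C), for example, the solution is a fixed point. A solver that starts from zero and stops at modest accuracy need not satisfy any such identity. The next theorem covers linear solvers of this kind.

**Theorem 4** (Approximate solvers). *Let $n_1=n_2=d$. Consider a linear sequential program with $p$ sweeps in the natural arrangement, buffer size $s$, and input $Z=\mathcal B$. Suppose that its output $\hat{\mathcal X}$ satisfies*

$$\|\hat{\mathcal X}-\mathcal X_*\|_F\le\tfrac1{25}\|\mathcal X_*\|_F\quad\text{for all }\mathcal B\text{ and all }\|\mathcal A-\mathcal I\|_{op}\le\tfrac12. \tag{6}$$

*Then $r\ge2^{-12}\,nmd\,n_3$, where $m=\lceil n/(ps)\rceil$. If the program is conventional, then $r\ge2^{-13}\,nmd^2n_3$.*

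*Proof.* See Appendix C. ∎

The systems in (6) have condition number at most 3, so the obstruction is not caused by ill-conditioning. The theorem allows any prescribed learning rates, momentum terms and averaging.

## 5 Examples

Let $n_1=n_2=d$, and let $U$ be the open ball $\|\mathcal A-\mathcal I\|_{op}<1/2$. The Richardson step $\mathcal X\leftarrow\mathcal X+\mathcal B-\mathcal A*\mathcal X$ performs (C) and (S) with one product. Five such steps from zero achieve (6). Proposition 1 therefore supplies all the upper bounds for sequential programs below.

For the lower bounds, let $p$ be the number of loads divided by $n$, rounded up. For any $x\ge1$, either $p>2x$ or $p\le2x$. Hence

$$\text{the loads cost at least }xnd^2,\qquad\text{or}\qquad m\ge \frac n{2xs}. \tag{7}$$

### 5.1 Long Tubes

**Corollary 5.** *Allow any number of sweeps.*

*(a) For fixed $d$, $n_3$ and $s\ge2$, the least cost of a sequential program for each of (P), (C) and (S) on $U$ is $\Theta(n^{3/2})$.*

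*(b) Let $n_3=1$ and $2\le s\le n/\log^2n$. The least cost of achieving (6) by a conventional sequential program in the natural arrangement is $\Theta(d^2n^{3/2}/\sqrt s)$, with absolute constants.*

*Proof.* For the lower bounds, take $x=\sqrt{n/s}$ in (7). Apply Theorem 2 and (2) for (a), and Theorem 4 for (b).

For the upper bounds, run Algorithm 1 with parameter $\lfloor s/2\rfloor$ in place of $s$, with $p=\lfloor\sqrt{n/s}\rfloor$, and with classical matrix multiplication. The FFT term is dominated because $\log n=O(\sqrt{n/s})$. ∎

In the setting of (b), the overhead $n/s$ of block FSD can thus be reduced to $\sqrt{n/s}$ and no further.

### 5.2 Cubic Tensors

The function $t\mapsto\omega(1,1,1-t)-2-t$ is continuous and strictly decreasing on $[0,1]$. It equals $\omega-2$ at $0$ and $-1$ at $1$. So there is a unique $\theta\in[0,1]$ with

$$\omega(1,1,1-\theta)=2+\theta .$$

**Corollary 6.** *Let $n=d=N$, fix $s\ge2$, and allow any number of sweeps.*

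*(a) If $n_3=1$, the least cost of a sequential program for each of (P), (C) and (S) on $U$ is $N^{3+\theta+o(1)}$. Moreover,*

$$\frac{\omega-2}2\le\theta\le\min\Big\{\omega-2,\ \frac{2-\sqrt2}4\Big\}.$$

*In particular, cost $N^{3+o(1)}$ is attainable if and only if $\omega=2$.*

*(b) If $n_3=N$, every sequential program for these tasks costs $\Omega(N^{7/2})$. So does every linear sequential program that achieves (6) in the natural arrangement. With $\mathcal A$ held in memory, $N^{13/4+o(1)}$ operations suffice.*

*Proof.* (a) Take $x=N^\theta$ in (7). In the second alternative, (2) gives $\tilde R(N,N,m)\ge N^{\omega(1,1,1-\theta)}/(2s)$. By Theorem 2, both alternatives therefore cost $\Omega(N^{3+\theta})$. Proposition 1 with $p=\lfloor N^\theta\rfloor$ gives the upper bound.

The bounds in terms of $\omega$ follow from $\omega-\theta\le\omega(1,1,1-\theta)\le\omega$. At $k=(2+\sqrt2)/4$, the right side of (4) equals $3-k$, so $\theta\le1-k$.

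(b) Take $x=\sqrt N$ in (7), and apply Theorem 2 with (2), or Theorem 4. With $\mathcal A$ in memory, a t-product consists of FFTs and $N$ square matrix products, and $1+\omega\le13/4$. ∎

In case (a), row slices and frontal slices have the same size. With row slices, one transforms $\mathcal X$ once and then transforms and applies each row as it arrives. This takes $O(N^3\log N)$ operations and $O(N^2)$ storage. The table compares the costs for $n=d=N$, $n_3=1$ and fixed $s\ge2$.

| Access and method | Task | Cost |
|---|---|---|
| Frontal slices, FSD [14] | one cycle | $O(N^4)$ |
| Frontal slices, best conventional program, natural arrangement | accuracy (6) | $\Theta(N^{7/2})$ |
| Frontal slices, best program with one sweep | (P), (C), (S) | $N^{1+\omega+o(1)}$ |
| Frontal slices, best sequential program | (P), (C), (S) | $N^{3+\theta+o(1)}$ |
| Row slices, one pass | (P), (C), (S) | $O(N^3\log N)$ |

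## 6 Conclusion and Future Works

For deterministic sequential programs, the cost of working with frontal slices is governed by the ratio $n/(ps)$. FSD has the best possible dependence on $n$ and $s$ for a single sweep, and folded sweeps attain the optimal exponent when more sweeps are allowed.

Several questions lie outside these results. We have not shown that the fast matrix multiplication bound of Theorem 2 holds for the approximate solvers of Theorem 4. We also do not treat guarantees that hold only in expectation, or the growth of the cost with the condition number.

Apart from Corollary 3, the bounds need sequential access. Removing this assumption leads to a problem in circuit complexity. Suppose that the Fourier matrix factors as $F_1F_2$, with $w$ nonzero entries in total. A program with random access can form the combination of slices given by each row of $F_2$, and apply it at the frequencies listed in the corresponding column of $F_1$. For fixed slice size, this costs $O(w+n\log n)$ with buffer size 2. Extending Corollary 5(a) to random access would therefore prove $w=\Omega(n^{3/2})$. The analogous statement for the Walsh–Hadamard matrix is false [4, 27], so a carefully chosen order of access may do better.

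## Appendix A Notation Conventions

| Definition | Notation |
|---|---|
| Buffer size and number of sweeps | $s$, $p$ |
| Overhead parameter | $m=\lceil n/(ps)\rceil$ |
| A set of slices and its size | $I$, $q$ |
| Number of *exits*, that is, loads passing from a slice in $I$ to one outside $I$ | $e_I$ |
| Number of coefficient registers retained at exits, summed over the exits | $\ell_I$ |
| Number of nonscalar operations performed while the current slice is in $I$ | $r_I$ |
| The map $(\mathcal H,\mathcal X)\mapsto\mathcal H*\mathcal X$ with $\mathcal H$ restricted to a subspace $V$ | $T_V$ |

Real subspaces and bilinear maps are complexified when ranks are taken. This does not increase the rank.

## Appendix B Proofs of Theorem 2 and Corollary 3

Lemma 7 finds an arc of slices on which the program does little work and from which it carries away little information. Lemma 8 shows that this work computes $T_V$ for a large subspace $V$. Lemmas 9 and 10 show that $T_V$ degenerates to many independent matrix products.

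**Lemma 7.** *For a sequential program with $p$ sweeps and any $1\le q\le n$, some arc $I$ of $q$ slices has $e_I\le2p$ and $r_I\le2qr/n$. If $q=n$, then $e_I=0$.*

*Proof.* The case $q=n$ is immediate. If $q<n$, each move to a neighbour exits exactly one of the $n$ arcs, and each operation is counted in exactly $q$ arcs. Hence the average of $e_I/p+nr_I/(qr)$ over the arcs is at most 2, where the second term is omitted if $r=0$. Choose an arc whose value is at most the average. ∎

**Lemma 8.** *Suppose that a slice program performs (P), (C) or (S), and let $I\subseteq\mathbb Z_n$. The space of tensors supported on $I$ has a subspace $V$ of codimension at most $\ell_I$ such that $R(T_V)\le4r_I$.*

*Proof.* Fix $\mathcal A_0\in U$. In case (S), choose it to maximize the rank of $\mathrm{Id}-M(\mathcal A_0)$. Every value $u$ in the program is smooth near $(\mathcal A_0,0)$. Write $u^A$ and $u^Z$ for its first derivatives there, and $u^{AZ}$ for its mixed second derivative. Then $u^A$ is a linear form in a direction $\mathcal H$, $u^Z$ is a linear form in $Z$, and $u^{AZ}$ is bilinear. Inputs and constants have $u^{AZ}=0$.

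For an operation $u=\phi(v,w)$, the chain rule gives $u^A=\phi_vv^A+\phi_ww^A$ and

$$u^{AZ}=\phi_vv^{AZ}+\phi_ww^{AZ}+v^A(\phi_{vv}v^Z+\phi_{vw}w^Z)+w^A(\phi_{vw}v^Z+\phi_{ww}w^Z). \tag{8}$$

The derivatives of $\phi$ here are numbers. The last two terms vanish unless the operation is nonscalar.

Let $V$ consist of the tensors $\mathcal H$ supported on $I$ for which $u^A(\mathcal H)=0$ for every coefficient register $u$ retained at an exit. This imposes at most $\ell_I$ linear conditions.

While the current slice is outside $I$, every available value has $u^A|_V=0$. This holds for the current slice because $V$ is supported on $I$, and it holds trivially for $Z$ and for constants. For coefficient registers retained at the latest exit, it is the definition of $V$. The other retained registers have $u^A=0$. The chain rule passes the property on to each new value.

On $V$, therefore, (8) introduces new products only at the $r_I$ nonscalar operations inside $I$, and at most two at each. So the mixed derivative $D(\mathcal H,Z)$ of the output has rank at most $2r_I$ when $\mathcal H$ is restricted to $V$. It remains to recover the t-product from at most two copies of $D$.

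*Case (P).* Here $D(\mathcal H,\mathcal X)=\mathcal H*\mathcal X$.

*Case (C).* Let $\Phi(\mathcal A,\mathcal B,\mathcal X)$ be the output. Let $\Phi_B(\mathcal A)$ and $\Phi_X(\mathcal A)$ be its partial derivatives at $Z=0$. The contraction property gives $\Phi(\mathcal A,\mathcal A*\mathcal X,\mathcal X)=\mathcal X$, and so

$$\Phi_B(\mathcal A)(\mathcal A*\mathcal X)+\Phi_X(\mathcal A)\mathcal X=\mathcal X. \tag{9}$$

Taking $\mathcal B=0$ in (C) gives $\|\Phi_X(\mathcal A_0)\|\le\gamma<1$. By (9), the square matrix $\Phi_B(\mathcal A_0)$ is invertible. Differentiating (9) in the direction $\mathcal H$ yields

$$\mathcal H*\mathcal X=-\Phi_B(\mathcal A_0)^{-1}D\big(\mathcal H,(\mathcal A_0*\mathcal X,\mathcal X)\big).$$

*Case (S).* The limit $P(\mathcal A)=\lim_tM(\mathcal A)^t$ is the projection onto the kernel of $\mathrm{Id}-M$ along its range. The rank of $\mathrm{Id}-M$ is constant near $\mathcal A_0$, so these subspaces, and hence $P$, vary smoothly. At $\mathcal A_0$, put $G=(\mathrm{Id}-M+P)^{-1}(\mathrm{Id}-P)$. Then

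$$G(\mathrm{Id}-M)=(\mathrm{Id}-M)G=\mathrm{Id}-P .$$

Let a prime denote the derivative in the direction $\mathcal H$. Differentiating $MP=P$, $PM=P$ and $P^2=P$ gives, respectively,

$$(\mathrm{Id}-P)P'=GM'P,\qquad P'(\mathrm{Id}-P)=PM'G,\qquad(\mathrm{Id}-P)P'=P'P .$$

Hence $P'=GM'P+PM'G$. Now differentiate $CP(\mathcal A)E\mathcal B=\mathcal A^{-1}*\mathcal B$, and then set $\mathcal B=\mathcal A_0*\mathcal X$. Since $D(\mathcal H,Z)=M'Z$, we obtain

$$\mathcal H*\mathcal X=-\mathcal A_0*C\big[G\,D(\mathcal H,PE\mathcal B)+P\,D(\mathcal H,GE\mathcal B)\big].$$

In all three cases, $R(T_V)\le4r_I$. ∎

**Lemma 9.** *Let $J\subseteq\{0,\dots,h-1\}$ have $k\ge1$ elements. Let $T$ be the ordinary product of the polynomials $\sum_{i\in J}H_iz^i$ and $\sum_{0\le j<h}X_jz^j$, where the $H_i$ are $a\times b$ and the $X_j$ are $b\times n_3$. Then*

$$\underline R(T)\ge\frac k{256}\,\tilde R(a,b,\lceil h/k\rceil n_3).$$

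*Proof.* If $k<64$, keep a single coefficient $H_i$. This leaves $\langle a,b,hn_3\rangle$, which suffices.

Otherwise let $g=\lfloor k/64\rfloor\ge k/128$. Choose $\lambda,\sigma,\tau$ independently and uniformly in $\mathbb R/\mathbb Z$. For $0\le u<g$, define

$$\Delta_u=\Big[\frac u{2g},\frac u{2g}+\frac1{4g}\Big),\quad J_u=\{i\in J:\lambda i+\sigma\in\Delta_u\},\quad K_u=\{0\le j<h:\lambda j+\tau\in\Delta_u\}.$$

The points $\lambda i+\sigma$ are uniform and pairwise independent, and so are the points $\lambda j+\tau$. Thus $|J_u|$ and $|K_u|$ have means $k/(4g)\ge16$ and $h/(4g)\ge16$, and each variance is at most the corresponding mean. By Chebyshev's inequality, each falls below half its mean with probability at most $1/4$.

Call $u$ *good* if neither falls below half its mean. For some choice of $\lambda,\sigma,\tau$, at least $g/2\ge k/256$ indices are good. For each good $u$, keep one exponent $i_u\in J_u$ and $\lceil h/k\rceil$ exponents in $K_u$. This is possible because $|K_u|\ge h/(8g)\ge h/k$. Set all other coefficients to zero.

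If $l=i_u+j$ with $j\in K_v$, then

$$\lambda l+\sigma+\tau\in\Big[\frac{u+v}{2g},\frac{u+v+1}{2g}\Big).$$

Since $u+v\le2g-2$, the exponent $l$ determines the integer $w(l)=u+v$.

Scale $H_{i_u}$ by $\varepsilon^{2u^2}$, scale $X_j$ for $j\in K_v$ by $\varepsilon^{2v^2}$, and scale the output coefficient of $z^l$ by $\varepsilon^{-w(l)^2}$. The term $H_{i_u}X_j$ acquires the factor $\varepsilon^{(u-v)^2}$. As $\varepsilon\to0$, only the terms with $u=v$ remain.

These terms have distinct output exponents, because $l$ determines $u=w(l)/2$ and then $j$. The limit is therefore a direct sum of at least $k/256$ copies of $\langle a,b,\lceil h/k\rceil n_3\rangle$. Apply (3). ∎

**Lemma 10.** *Let $I\subseteq\mathbb Z_n$ have $q\ge1$ elements. If $V$ has codimension at most $qn_1n_2/16$ in the space of tensors supported on $I$, then*

$$R(T_V)\ge2^{-13}\,q\,\tilde R(n_1,n_2,\lceil n/q\rceil n_3).$$

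*Proof.* Let $h=\lceil n/2\rceil$. Multiplying $V$ by a power of $z$ only permutes the output. We may therefore assume that $I'=I\cap\{0,\dots,h-1\}$ has at least $q/2$ elements.

Let $W$ be the space of complex $n_1\times n_2$ matrix polynomials supported on $I'$. Then $V'=V\cap W$ has codimension at most $qn_1n_2/16$ in $W$. For a subspace $Y\subseteq W$, let $T'_Y$ be the ordinary product of $H\in Y$ with a polynomial $X$ of degree less than $h$. Since $2h-2<n$, the map $T'_{V'}$ is a restriction of $T_V$.

Consider the set

$$\Sigma=\{Y\subseteq W:\ \dim Y=\dim V',\ \ \underline R(T'_Y)\le R(T_V)\}.$$

It contains $V'$. It is Zariski closed in the Grassmannian, because on each standard chart $Y$ has a basis that depends polynomially on the coordinates.

The set $\Sigma$ is invariant under $H(z)\mapsto PH(tz)Q^T$, where $t\ne0$ and $P,Q$ are invertible upper triangular matrices. This follows from

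$$PH(tz)Q^T\cdot Q^{-T}X(tz)=P\,(HX)(tz).$$

These transformations form a connected solvable algebraic group. Borel's theorem [7, Theorem 10.4] states that such a group, acting on a nonempty complete variety, has a fixed point. Let $Y\in\Sigma$ be fixed.

The subgroup with $P,Q$ diagonal acts on the monomials $z^kE_{ij}$ by distinct characters, so $Y$ is spanned by monomials. By triangular invariance, if $z^kE_{ij}\in Y$, then $z^kE_{i'j'}\in Y$ for all $i'\le i$ and $j'\le j$.

Put $a=\lceil n_1/2\rceil$, $b=\lceil n_2/2\rceil$ and $J=\{k\in I':z^kE_{ab}\in Y\}$. For $k\in I'\setminus J$, the space $Y$ omits every $z^kE_{ij}$ with $i\ge a$ and $j\ge b$. There are at least $n_1n_2/4$ such monomials. Hence $|I'\setminus J|\le q/4$, and so $q/4\le|J|\le q$.

The space $Y$ contains every polynomial supported on $J$ whose coefficients lie in the upper left $a\times b$ corner. Lemma 9 gives

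$$R(T_V)\ge\underline R(T'_Y)\ge\frac q{1024}\,\tilde R(a,b,\lceil h/q\rceil n_3).$$

Finally, $n_1\le2a$, $n_2\le2b$ and $\lceil n/q\rceil\le2\lceil h/q\rceil$. By (2), passing to the larger dimensions loses a factor of at most 8. ∎

*Proof of Theorem 2.* Take $q=\min(n,64ps)$ and the arc $I$ from Lemma 7. If $q=n$, then $\ell_I=0$. Otherwise $\ell_I\le2ps\,n_1n_2\le qn_1n_2/16$. Lemmas 8 and 10 give

$$\frac{8qr}n\ge4r_I\ge2^{-13}q\,\tilde R(n_1,n_2,\lceil n/q\rceil n_3).$$

Since $m\le64\lceil n/q\rceil$, the theorem follows from (2). ∎

*Proof of Corollary 3.* Each block $I$ has $\ell_I=0$ and $|I|\le s$. Lemmas 8 and 10 give $4r_I\ge2^{-13}|I|\,\tilde R(n_1,n_2,\lceil n/s\rceil n_3)$. Sum over the blocks. ∎

## Appendix C Proof of Theorem 4

The guarantee (6) does not control derivatives, so we compare two runs of the program instead. We use the Borsuk–Ulam theorem in this form: a continuous map from the unit sphere of $\mathbb R^D$ to $\mathbb R^\ell$, with $\ell<D$, takes equal values at some pair of antipodal points.

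**Lemma 11.** *Let $b,k\ge1$ with $8k\le n$, and let $D=(k+1)(\lfloor b/2\rfloor+1)^2$. There is a continuous odd map $v\mapsto\mathcal H_v$ from the unit sphere of $\mathbb R^D$ to $\mathbb R^{b\times b\times n}$ such that every $\mathcal H_v$*

- *is supported on $\{0,\dots,8k-1\}$,*
- *satisfies $\|\mathcal H_v\|_{op}\le1/2$, and*
- *has at least $nb/16$ singular values that are at least $1/8$.*

*Proof.* Let $\rho=\lceil b/2\rceil$. The complex $b\times b$ matrices of rank less than $\rho$ form a cone of codimension $(\lfloor b/2\rfloor+1)^2$. A generic real subspace $W$ of that dimension meets this cone only at zero. Identify $\mathbb R^D$ with $W^{k+1}$.

Let $K=4k$ and $t_l=2\pi l/K$ for $l\in\mathbb Z_K$. For a unit vector $v=(V_0,\dots,V_k)$, set

$$F_l=\sum_{j=0}^kV_j\cos(jt_l)\in W .$$

A nonzero trigonometric polynomial of degree at most $k$ has at most $2k$ zeros on the circle. So at least $K/2$ of the $F_l$ are nonzero, and these have rank at least $\rho$. Let $\sigma_\rho$ denote the $\rho$-th largest singular value. The $(K/2)$-th largest of the numbers $\sigma_\rho(F_l)$ is then a positive continuous function of $v$. Let $\delta>0$ be its minimum on the sphere.

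Form $Y_l$ from $F_l/\delta$ by replacing each singular value $\sigma$ with $\min(\sigma,1)$. This is the Euclidean projection onto the unit ball of the spectral norm, so $Y_l$ is continuous and odd in $v$. Moreover,

$$Y_{-l}=Y_l,\qquad\|Y_l\|_2\le1,\qquad\frac1K\sum_l\|Y_l\|_F^2\ge\frac\rho2\ge\frac b4 .$$

The matrices $G_j=K^{-1}\sum_lY_le^{-\mathrm ijt_l}$ are therefore real. Define

$$\mathcal H_v(z)=\frac{z^K}2\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)G_jz^j .$$

This tensor has the required support. At $z=e^{\mathrm it}$, the sum equals $K^{-1}\sum_l\varphi(t-t_l)Y_l$, where

$$\varphi(t)=\sum_{|j|<K}(1-|j|/K)e^{\mathrm ijt}\ge0$$

is the Fejér kernel. Since $K^{-1}\sum_l\varphi(t-t_l)=1$, the sum is a convex combination of the $Y_l$. Hence $\|\mathcal H_v\|_{op}\le1/2$.

Using $G_{j-K}=G_j$ and Parseval's identity,

$$\|\mathcal H_v\|_F^2=\frac14\sum_{j=0}^{K-1}\Big[\Big(1-\frac jK\Big)^2+\Big(\frac jK\Big)^2\Big]\|G_j\|_F^2\ge\frac1{8K}\sum_l\|Y_l\|_F^2\ge\frac b{32}.$$

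The squares of the $nb$ singular values thus sum to at least $nb/32$. Those below $1/8$ contribute at most $nb/64$, and each of the others contributes at most $1/4$. So there are at least $nb/16$ others. ∎

*Proof of Theorem 4.* Take $k=8ps$, $q=\min(n,8k)$ and the arc $I$ from Lemma 7. Since $n/q\ge m/128$,

$$r\ge\frac{n\,r_I}{2q}\ge\frac{m\,r_I}{256}. \tag{10}$$

Write the output as $\Psi(\mathcal A)\mathcal B$, where $\Psi(\mathcal A)$ is a linear operator on $\mathbb R^{d\times n_3\times n}$. On the ball in (6) we have $\|\mathcal A^{-1}\|_{op}\le2$. So $\Psi(\mathcal A)$ differs from multiplication by $\mathcal A^{-1}$ by at most $2/25$ in operator norm.

*Step 1: accuracy forces a large rank.* Suppose that $\|\mathcal H\|_{op}\le1/2$ and that $\mathcal H$ has $\nu$ singular values that are at least $1/8$. We have

$$(\mathcal I-\mathcal H)^{-1}-(\mathcal I+\mathcal H)^{-1}=2\mathcal H*(\mathcal I-\mathcal H*\mathcal H)^{-1},\qquad\|\mathcal I-\mathcal H*\mathcal H\|_{op}\le\tfrac54 .$$

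As an operator on $\mathbb R^{d\times n_3\times n}$, this difference has at least $\nu n_3$ singular values that are at least $1/5$. Since $1/5>4/25$,

$$\operatorname{rank}\big(\Psi(\mathcal I-\mathcal H)-\Psi(\mathcal I+\mathcal H)\big)\ge\nu n_3. \tag{11}$$

*Step 2: equal buffers force a small rank.* Suppose in addition that $\mathcal H$ is supported on $I$, and that the runs on $\mathcal I\pm\mathcal H$ retain the same coefficient values at every exit. Then all values of the first kind that are available outside $I$ agree in the two runs.

The two operators $\Psi(\mathcal I\pm\mathcal H)$ are therefore computed by the same linear circuit, except for the multipliers in nonscalar operations inside $I$. Changing one multiplier changes the operator by a matrix of rank at most one. So the rank in (11) is at most the number of multipliers that differ, which is at most $r_I$.

*Step 3: linear programs.* If $q=n$, there are no exits, and Steps 1 and 2 apply to $\mathcal H=\mathcal I/2$.

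Otherwise $I$ is a cyclic interval of length $8k$. Take the family of Lemma 11 with $b=d$, and multiply it by a power of $z$ so that it is supported on $I$. This preserves the singular values. Map $v$ to the list of coefficient values retained at exits in the run on $\mathcal I+\mathcal H_v$. This map is continuous, and its number of coordinates is

$$\ell_I\le2psd^2<(k+1)(\lfloor d/2\rfloor+1)^2 .$$

By the Borsuk–Ulam theorem, some $v$ and $-v$ give the same list. Since $\mathcal H_{-v}=-\mathcal H_v$, Steps 1 and 2 apply to $\mathcal H_v$.

In both cases $r_I\ge ndn_3/16$, and (10) gives the first claim.

*Step 4: conventional programs.* Let $\ell_{ij}$ count the values retained at exits that are of the first kind and depend on tube $(i,j)$. Let $r_{ij}$ count the operations inside $I$ that scale a value of the second kind by a multiplier depending on that tube. Since the program is conventional,

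$$\sum_{i,j}\ell_{ij}\le2psd^2,\qquad\sum_{i,j}r_{ij}\le r_I .$$

So at least $d^2/2$ tubes have $\ell_{ij}\le4ps<k+1$.

For such a tube, repeat Step 3 with the family for $b=1$, placed in tube $(i,j)$ of an otherwise zero tensor. If $q=n$, use the constant polynomial $E_{ij}/2$ instead. Only the $\ell_{ij}$ retained values belonging to this tube can vary, so the Borsuk–Ulam theorem applies. Only the $r_{ij}$ multipliers belonging to it can differ between the two runs, so (11) gives $r_{ij}\ge nn_3/16$.

Summing over these tubes gives $r_I\ge nd^2n_3/32$, and (10) gives the second claim. ∎
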